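# Three Labels are Enough: Superpolynomial Dimension Complexity under the 0/1 Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit, efficiently learnable class on $n$ bits, with three ordered labels, on which thresholded linear predictors need dimension $2^{\Omega(\sqrt n)}$ to reach any fixed misclassification error below $1/4$. The feature map may be arbitrary and random, and nothing is assumed about norms, margins or precision. The exponent is tight up to a factor $O(\sqrt{\log n})$. The same lower bound follows for the sample complexity of kernel methods and for the width of one-hidden-layer networks with unrestricted weights. The proof shows that no bounded ratio of two low-rank real matrices correlates with inner product modulo two. The unrestricted problem with two labels remains open.

## 1. Introduction

How many fixed features does a linear classifier need in order to label most inputs correctly? Kamath, Montasser and Srebro (2020) formalized this number as the probabilistic dimension complexity, and showed that it lower bounds the sample complexity of linear and kernel learning. For the squared loss they proved exponential lower bounds by a spectral argument. For the 0/1 loss their bound was only linear in the input length. They asked for a superpolynomial bound for an explicit class, such as parities, and noted that it would imply lower bounds for depth-two threshold circuits.

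The difficulty is that a bounded loss charges no more for a wild prediction than for a slightly wrong one. This freedom has real power: dimension $2^{\tilde O(\sqrt n)}$ suffices to compute each parity on 99% of inputs (Alman and Williams, 2017; see also Bindua et al., 2026). The exponential bound of Forster (2002) for exact sign representation therefore does not survive a constant fraction of errors.

Recent work based on a planar tensor inequality of OpenAI (2026) handles two restricted kinds of predictors. Cao, Qi and Wang (2026) proved that rank $2^{\Omega(\sqrt n)}$ is needed to *equal* the parity matrix on most entries (see also Kominers and Thaler, 2026). Wunderlich (2026) treated *integer* scores of magnitude at most $U$ with mostly correct signs, and proved $\log(2+d)\log(2+U)=\Omega(\sqrt n)$ for rank $d$. The first result does not apply to scores that are merely thresholded. The second gives nothing once the scores have $\sqrt n$ bits.

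In this paper we remove both restrictions whenever there are at least three ordered labels. The predictor computes one linear score and compares it with learned thresholds, as in ordinal regression (McCullagh, 1980; Crammer and Singer, 2001). The sum of two parities then needs dimension $2^{\tilde\Theta(\sqrt n)}$. For a class with $q=2^k$ equally likely labels, dimension $2^{o(\sqrt n)}$ allows accuracy at most $2/q+o(1)$ (Theorem 3). To our knowledge, these are the first superpolynomial bounds at constant misclassification error for an explicit class and unrestricted real scores. We also give a lower bound for general losses (Theorem 6) and derive consequences for kernels and networks (Section 4).

These results follow from a correlation bound for ratios of low-rank matrices (Theorem 4). Its proof follows the outline of Wunderlich (2026). His argument removes denominators by modular arithmetic, which is the step that requires small integers. We replace that step with an exact power series identity that is indifferent to the size of the entries. The planar inequality is the only nonstandard result that we use without proof, and it is stated as Theorem 10.

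We do not settle the original question with two labels. There we obtain a bound only under a condition on the range of the scores (Theorem 9).

**Notations.** The domain is $\mathcal X=\mathbb F_2^n$, with uniform distribution $\mathcal U$. We write $\chi_a(x)=(-1)^{a\cdot x}$, and $H_n$ for the matrix $H_n(a,x)=\chi_a(x)$. Products, quotients and inequalities of matrices are entrywise, except for objects that we call operators. The rank of an entrywise product is at most the product of the ranks. For a matrix $A$, $\mathbb E[A]$ is its average entry. Logarithms are to base two.

## 2. Dimension Complexity with Ordered Labels

### 2.1 Ordinal Dimension Complexity

An *ordinal predictor* over $\varphi:\mathcal X\to\mathbb R^d$ has the form $x\mapsto\rho(\langle w,\varphi(x)\rangle)$, where $w\in\mathbb R^d$ and $\rho:\mathbb R\to[q]$ is nondecreasing.

**Definition 1.** For $\mathcal H\subseteq[q]^{\mathcal X}$ and a distribution $\mathcal D$, let $\mathsf{dc}^{\mathcal D,\mathrm{ord}}_\varepsilon(\mathcal H)$ be the least $d$ such that some random $\varphi:\mathcal X\to\mathbb R^d$ satisfies
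$$\mathbb E_\varphi\Big[\min_{w,\rho}\ \Pr_{x\sim\mathcal D}\big[\rho(\langle w,\varphi(x)\rangle)\ne h(x)\big]\Big]\le\varepsilon\qquad\text{for all }h\in\mathcal H.$$
We write $\mathsf{dc}^{\mathrm{ord}}_\varepsilon(\mathcal H)$ when one random $\varphi$ must work for every $\mathcal D$.

The measure $\mathsf{dc}^{\mathcal D,\ell}_\varepsilon$ of Kamath et al. has $\inf_w\mathbb E_x\,\ell(\langle w,\varphi(x)\rangle,h(x))$ inside the brackets instead. For $q=2$, Definition 1 agrees with their 0/1 measure up to one constant feature. For general $q$, it is at most their measure for the loss that rounds the score to the nearest label and charges one for a mistake.

### 2.2 Functions of a Few Parities

For $\mathbf a=(a_1,\dots,a_k)\in(\mathbb F_2^n)^k$, put $\chi_{\mathbf a}=(\chi_{a_1},\dots,\chi_{a_k})$. A map $g:\{\pm1\}^k\to\mathcal Y$ defines the class
$$\mathcal H_n^g=\{h_{\mathbf a}=g\circ\chi_{\mathbf a}\ :\ \mathbf a\in(\mathbb F_2^n)^k\}.$$
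Let $\beta(g)$ be the total probability of the two likeliest values of $g(s)$, for uniform $s$. We keep two examples in mind.

- **Sum of two parities.** Here $g(s)=2+(s_1+s_2)/2\in\{1,2,3\}$ and $\beta=3/4$.
- **Binary digits.** Here $g$ reads $s$ as the binary digits of a label in $[q]$, with $q=2^k$, and $\beta=2/q$.

In both examples a labelled point amounts to linear equations in $\mathbf a$. Gaussian elimination thus learns the class under every distribution from $O(kn/\varepsilon)$ samples.

**Proposition 2.** *For fixed $g:\{\pm1\}^k\to[q]$ and $\varepsilon>0$, we have $\mathsf{dc}^{\mathrm{ord}}_\varepsilon(\mathcal H_n^g)\le2^{O(\sqrt{n\log n})}$.*

This is the interpolation argument of Alman and Williams (2017), in the block form of Kominers and Thaler (2026) and Wunderlich (2026). We include it in Appendix C.

## 3. Lower Bounds on Probabilistic Dimension Complexity

### 3.1 The 0/1 Loss

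**Theorem 3 (Main result).** *For every $g:\{\pm1\}^k\to[q]$ with $q\ge3$, and every $\delta>0$, there is $c>0$ such that the following holds. For all $n$ and all $\varphi:\mathcal X\to\mathbb R^d$ with $\log(d+2)\le c\sqrt n$,*
$$\mathbb E_{\mathbf a}\ \min_{w,\rho}\ \Pr_{x\sim\mathcal U}\big[\rho(\langle w,\varphi(x)\rangle)\ne h_{\mathbf a}(x)\big]\ \ge\ 1-\beta(g)-\delta,$$
*where $\mathbf a$ is uniform. Consequently, for every fixed $0<\varepsilon<1-\beta(g)$,*
$$2^{\Omega(\sqrt n)}\ \le\ \mathsf{dc}^{\mathcal U,\mathrm{ord}}_\varepsilon(\mathcal H_n^g)\ \le\ \mathsf{dc}^{\mathrm{ord}}_\varepsilon(\mathcal H_n^g)\ \le\ 2^{O(\sqrt{n\log n})}.$$

The main step is the following statement about matrices, proved in Appendix A.

**Theorem 4 (Ratios of low-rank matrices).** *There is an absolute constant $C$ with the following property. Let $P,Q$ be real $2^n\times2^n$ matrices of rank at most $d$, where $Q$ has no zero entry and $|P|\le|Q|$. Then*
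$$\Big|\mathbb E\Big[H_n\cdot\frac PQ\Big]\Big|\ \le\ C\left(\frac{\log(d+1)}{\sqrt n}\right)^{1/2}.$$

To apply it, we place scores on the unit circle $\mathbb S$ through the map
$$\pi(u)=\Big(\frac{1-u^2}{1+u^2},\ \frac{2u}{1+u^2}\Big).$$
Continuous functions on $\mathbb S$ are uniform limits of bounded rational functions of $u$. Theorem 4 therefore says that the approximate position of a score on the circle is nearly independent of the label.

**Lemma 5 (Decoupling).** *Fix $k,r\ge1$, $\delta>0$, and continuous functions $\psi_s:\mathbb S^r\to\mathbb R$ for $s\in\{\pm1\}^k$. There is $c>0$ such that the following holds whenever $d\ge1$ and $\log(d+1)\le c\sqrt n$. Take any $\varphi:\mathcal X\to\mathbb R^d$ and any weights $w_{\mathbf a,j}\in\mathbb R^d$, and put $p(\mathbf a,x)=\big(\pi(\langle w_{\mathbf a,j},\varphi(x)\rangle)\big)_{j\le r}$. Then, for independent uniform $\mathbf a,x,s$,*
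$$\big|\mathbb E\,\psi_{\chi_{\mathbf a}(x)}(p(\mathbf a,x))-\mathbb E\,\psi_s(p(\mathbf a,x))\big|\le\delta.$$

The decision regions of an ordinal predictor are arcs of the circle, and at most two arcs meet at any point. So the approximate position of the score narrows the prediction down to two labels. By Lemma 5, the true label is one of these two with probability at most about $\beta(g)$. Appendix B gives the details, including the treatment of thresholds that are arbitrarily close together.

### 3.2 General Losses

For a loss $\ell:\mathbb R\times\mathcal Y\to[0,\infty)$ and a point $p\in\mathbb S$, define
$$\ell_*(p,y)=\lim_{\eta\downarrow0}\ \inf\{\ell(u,y):\|\pi(u)-p\|<\eta\},\qquad L_*(\ell,g)=\inf_{p\in\mathbb S}\ \mathbb E_s\,\ell_*(p,g(s)).$$

**Theorem 6.** *For every $\ell$, every $g$, and every fixed $\varepsilon<L_*(\ell,g)$, we have $\mathsf{dc}^{\mathcal U,\ell}_\varepsilon(\mathcal H_n^g)\ge2^{\Omega(\sqrt n)}$.*

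Suppose that each $\ell(\cdot,y)$ is continuous and has the same limit at $+\infty$ and $-\infty$, as the truncated squared loss and Tukey's loss do. Then $L_*$ is the infimum of the loss of constant predictors on the label $g(s)$. For such losses, $2^{o(\sqrt n)}$ features are asymptotically no better than a constant. The proof is in Appendix B.

## 4. Applications to Linear & Kernel Learning

**Example 1: Kernel methods.** Consider any learner that sees $m$ labelled points $x_i\sim\mathcal U$ and outputs $\rho\big(\sum_i\alpha_iK(x_i,\cdot)\big)$, with $\rho$ nondecreasing. The function $K$ may be random and may depend on the unlabelled points, but not on the target. The coefficients and $\rho$ may be chosen in any way. This covers every training rule to which the Representer Theorem applies.

**Corollary 7.** *If such a learner has expected error at most a fixed $\varepsilon<1/4$ on every sum of two parities, then $m\ge2^{\Omega(\sqrt n)}$.*

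Indeed, $\varphi(x)=(K(x_i,x))_{i\le m}$ is a random embedding whose law does not depend on the target, so Theorem 3 applies. This is the reduction used by Kamath et al.

**Example 2: Regression with a link.** Consider predicting $(\chi_a+\chi_b)/2$ by $\sigma(\langle w,\varphi(x)\rangle)$ under the loss $\frac12(\hat y-y)^2$. With $\sigma$ the identity, a small constant loss requires dimension $\Omega(2^n)$ (Kamath et al., 2020). Clipping the score lowers this to $2^{O(\sqrt{n\log n})}$, by the proof of Proposition 2.

No monotone link does much better, even if it depends on the target. Rounding its output gives an ordinal predictor, and each mistake of that predictor costs at least $1/8$ in loss. Hence any fixed loss below $1/32$ requires dimension $2^{\Omega(\sqrt n)}$.

**Example 3: Depth separation with unrestricted weights.** Let $f(a,b,x)=2+(\chi_a(x)+\chi_b(x))/2$, a single function of $3n$ bits. Two hidden layers of $O(n)$ threshold units compute it exactly.

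**Corollary 8.** *Consider a network with one hidden layer of $s$ threshold or ReLU units and arbitrary real weights, whose linear output is passed through a nondecreasing $\rho$. If it differs from $f$ on at most a fixed fraction $\varepsilon<1/4$ of inputs, then $s\ge2^{\Omega(\sqrt n)}$.*

*Proof.* Put $\eta=(1/4-\varepsilon)/2$, and let $G$ be a power of two in $[s/\eta,2s/\eta)$. We may assume $G\le2^n$, since otherwise $s$ is already exponential.

Unit $j$ receives an input of the form $\alpha_j(a,b)+\lambda_j(x)$. Sort $\mathcal X$ by $\lambda_j$ and cut it into $G$ consecutive groups of equal size. For fixed $(a,b)$, the unit is an affine function of $\lambda_j(x)$ on every group but at most one.

For each unit and each of its groups, take as features the indicator of the group and its product with $\lambda_j$. For every $(a,b)$, a combination of these $2sG$ features equals the network's linear output outside a fraction $s/G\le\eta$ of inputs. As $\varepsilon+\eta<1/4$, Theorem 3 gives $4s^2/\eta\ge2^{\Omega(\sqrt n)}$. ∎

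## 5. The Case of Two Labels

With two labels we have $\beta=1$, and the argument above says nothing. Positive and negative scores can both accumulate near $0$ and near $\infty$. We can show that a good low-dimensional classifier is forced to spread its scores over a wide range, even after division by any other low-rank matrix.

**Theorem 9.** *For every $\delta>0$ there is $c>0$ such that the following holds. Let $M,N$ be real $2^n\times2^n$ matrices of rank at most $d$, with $N$ nowhere zero, and let $\kappa\ge1$. If $1\le H_n\cdot M/N\le\kappa$ on at least a $\frac12+\delta$ fraction of entries, then*
$$\log(d+1)\,\log(2\kappa)\ge c\sqrt n.$$

The proof is in Appendix D. The all-ones matrix $N$ recovers Wunderlich's bound. Taking $N$ proportional to $\sum_i|w_i||\varphi_i(x)|$, plus a tiny constant, covers real scores whose condition number $\sum_i|w_i\varphi_i(x)|\big/|\langle w,\varphi(x)\rangle|$ is bounded, whatever the magnitudes of the features and weights.

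**Open Question.** Is the 0/1 probabilistic dimension complexity of a single parity superpolynomial, with no condition on the scores?

A better constant than $2$ in our accuracy bound $2/q$ would answer this for small constant error. To see why, note that a classifier for one parity with error $\varepsilon$ can be used to choose between two adjacent labels of the binary digits class. This gives accuracy $2(1-\varepsilon)/q-o(1)$.

## 6. Summary

With three or more ordered labels, explicit and easily learnable classes have probabilistic dimension complexity $2^{\tilde\Theta(\sqrt n)}$ under the 0/1 loss. The lower bound allows arbitrary real features, weights and thresholds, and it carries over to kernel methods and shallow networks. It rests on the fact that the approximate position of a low-dimensional score on the circle says almost nothing about a parity. The remaining question is whether the sign of a very small or very large score can say more.

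## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *JCSS*, 1995.
- R. Bindua, H. Hatami, H. Karimi and R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038, 2026.
- Y. Cao, H. Qi and H. Wang. Separating $\mathsf{PH}^{\mathrm{cc}}$ from $\mathsf{PSPACE}^{\mathrm{cc}}$ via Walsh–Hadamard rigidity. arXiv:2612.21418, 2026.
- K. Crammer and Y. Singer. Pranking with ranking. *NIPS*, 2001.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- Kominers and Thaler. Inner product is outside the communication polynomial hierarchy. Preprint, 2026. Cited as described by Wunderlich (2026).
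- P. McCullagh. Regression models for ordinal data. *JRSS B*, 1980.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- OpenAI. Preprint, 2026. This is reference [Ope26a] of Wunderlich (2026). Its Theorems 5.8 and 8.1 are used through his Section 3.
- V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 1973.
- H. Wunderlich. Inner product is hard for randomized PP protocols. arXiv:2612.35214, 2026.

## Appendix A. Ratios of Low-Rank Matrices: Proof of Theorem 4

### A.1 The Planar Inequality

A *placed tensor* is a complex tensor whose legs are attached to points of the Euclidean plane, called sites. Legs at the same site are grouped together. A *wire* with $D$ labels is the tensor $\sum_{i\le D}e_i\otimes e_i$, with one leg at each of two sites.

Let $Y_\nu$ be the swap operator $e_a\otimes e_x\mapsto e_x\otimes e_a$, for $a,x\in\mathbb F_2^\nu$. To place an operator with two input legs on a rectangle, we put the inputs at the upper corners and the first and second outputs below the first and second inputs.

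**Theorem 10 (OpenAI, 2026, as stated by Wunderlich, 2026, Section 3 and Lemma 3.1 with $G=0$).** *There is a function $\operatorname{cost}$ on placed tensors, equal to $-\infty$ at zero, with the following properties.*

1. *A wire with $D$ labels between $p$ and $p'$ costs $\|p-p'\|\log D$. Cost is subadditive under tensor products.*
2. *Linear maps applied at individual sites, including contractions, do not increase cost. Trivial factors and nonzero scalars do not change it.*
3. *A sum of $r$ tensors of the same format costs at most their maximum cost plus $\Delta\log r$, where $\Delta>0$ is half the perimeter of the convex hull of their sites.*
4. *Place an operator $X$ on a rectangle of height $3$ and width $0<\omega\le1$. If $X$ has entries in $2^{-6\nu}\mathbb Z$ and $\|X-Y_\nu\|_F\le\|Y_\nu\|_F/64$, then*
$$\operatorname{cost}(X)\ge2\nu\sqrt{9+\omega^2}-32.$$

We first remove the restriction on denominators.

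**Lemma 11.** *The conclusion of property 4 holds for every rational $X$ with $\|X-Y_\nu\|_F\le\|Y_\nu\|_F/80$.*

*Proof.* The scalars $\lambda$ for which $\lambda X$ has dyadic entries are dense in $\mathbb R$. Choose one so close to $1$ that $\|\lambda X-Y_\nu\|_F\le\|Y_\nu\|_F/64$. Say $\lambda X$ has entries in $2^{-B}\mathbb Z$, with $B\ge1$.

After grouping legs, $Y_\nu\otimes Y_B=Y_{\nu+B}$. So property 4 applies to $\lambda X\otimes Y_B$. Since $Y_B$ consists of two diagonal wires,
$$2(\nu+B)\sqrt{9+\omega^2}-32\le\operatorname{cost}(\lambda X\otimes Y_B)\le\operatorname{cost}(X)+2B\sqrt{9+\omega^2}.\qquad∎$$

We also use the *signed translates* of Alman and Williams (2017):
$$(T_{u,v}A)(a,x)=(-1)^{u\cdot x+v\cdot a+u\cdot v}A(a+u,x+v).$$
For the parity matrix $H$ of the same size, they satisfy
$$(H\cdot T_{u,v}A)(a,x)=(H\cdot A)(a+u,x+v).\tag{1}$$
Thus, for uniform $(u,v)$, each entry of $H\cdot T_{u,v}A$ has mean $\mathbb E[H\cdot A]$. Signed translation preserves rank.

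### A.2 Correlation Above One Half

**Proposition 12.** *Let $n\ge100$, and let $P,Q$ be as in Theorem 4. If $\mathbb E[H_n\cdot P/Q]>1/2$, then $\log(2d+2)\ge2^{-404}\sqrt n$.*

Approximate rank factorizations of $P$ and $Q$ by rational ones, and shrink $P$ slightly. We may then assume that $P$ and $Q$ are rational, that $R=P/Q$ satisfies $|R|\le1$, and that $\mu=\mathbb E[H_n\cdot R]\ge1/2$.

Set
$$\mathcal A=\mathbb F_2^n\times\mathbb F_2^n,\qquad m=|\mathcal A|,\qquad K=2^{400},\qquad\omega=10/\sqrt n.$$
Let $t$ be a sufficiently large multiple of $m$, and put $\nu=nt$ and $h=Kt/m$. A word $z=(z_1,\dots,z_t)\in\mathcal A^t$ is the same as a pair $(a,x)\in\mathbb F_2^\nu\times\mathbb F_2^\nu$. Functions on $\mathcal A^t$ are therefore $2^\nu\times2^\nu$ matrices.

For a word $z$ of any length, let $F(z)=1$ if no letter occurs more than $h$ times, and $F(z)=0$ otherwise. The next lemma is the new step. In the spirit of Strassen (1973), it eliminates a division by truncating a power series.

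**Lemma 13.** *There is a matrix $V$ of rank at most $(2d+2)^{(K+1)t}$ such that $V(z)=\prod_{i=1}^tR(z_i)$ whenever $F(z)=1$.*

*Proof.* Put $U=1-Q$, which has rank at most $d+1$. Consider the polynomial and the formal power series
$$\Lambda(\xi)=\prod_{\alpha\in\mathcal A}\big(1-\xi U(\alpha)\big)^h,\qquad G_z(\xi)=\prod_{i=1}^t\frac1{1-\xi U(z_i)}=\sum_{j\ge0}G_j(z)\,\xi^j.$$
The polynomial $\Lambda$ does not depend on $z$. Its degree is at most $mh=Kt$, and $\Lambda(1)\ne0$.

If $F(z)=1$, every denominator of $G_z$ cancels against a factor of $\Lambda$. Then $\Lambda G_z$ is a polynomial of degree at most $Kt$. Its value at $1$ is $\Lambda(1)/\prod_iQ(z_i)$, and this value is also the sum of its coefficients up to degree $Kt$.

Let $c_j$ be the sum of the coefficients of $\Lambda$ up to degree $Kt-j$. By the previous paragraph, the matrix
$$V(z)=\frac1{\Lambda(1)}\Big(\prod_{i=1}^tP(z_i)\Big)\sum_{j=0}^{Kt}c_j\,G_j(z)$$
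has the required values.

Finally, $V$ is a linear combination of the Kronecker products $\bigotimes_i(P\cdot U^{j_i})$ with $j_1+\dots+j_t\le Kt$. There are $\binom{Kt+t}{t}\le2^{(K+1)t}$ of these, and each has rank at most $d^t(d+1)^{Kt}$. ∎

The filter $F$, and the following analysis of it, are due to Wunderlich (2026, Lemma 4.1).

**Lemma 14.** *We can write $F=\sum_{I\subseteq[t]}f_I$, where $f_I$ depends only on $z_I$ and is nonzero for at most a $2^mK^{-|I|}$ fraction of its values. Moreover, for large $t$,*
$$\mu_t:=\mathbb E\big[H_\nu\cdot F\cdot R^{\otimes t}\big]\ge2^{-t-1}.$$

*Proof.* Put $f_I(z)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F(z_J)$. Möbius inversion gives $F=\sum_If_I$. Also $f_\emptyset=1$ and $|f_I|\le2^{|I|}$.

Suppose some letter occurs between $1$ and $h$ times in $z_I$, and fix one of its positions. Adding that position to $J$ or removing it does not change $F(z_J)$. The terms then cancel in pairs, and $f_I(z)=0$.

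So if $|I|=j>0$ and $f_I(z)\ne0$, then $j>h$, and $z_I$ uses fewer than $j/h=mj/(Kt)$ distinct letters. A union bound over sets of letters gives
$$\Pr[f_I\ne0]\le2^m\Big(\frac j{Kt}\Big)^j\le2^mK^{-j}.$$

The positions outside $I$ are independent of $z_I$, and each contributes a factor $\mu$ to $\mathbb E[H_\nu\cdot f_I\cdot R^{\otimes t}]$. Hence
$$\Big|\frac{\mu_t}{\mu^t}-1\Big|\le\sum_{j>h}\binom tj\Big(\frac2\mu\Big)^j2^m\Big(\frac j{Kt}\Big)^j\le2^m\sum_{j>h}\Big(\frac{4e}K\Big)^j.$$
The right side tends to zero as $t\to\infty$, because $m$ is fixed and $h\to\infty$. ∎

*Proof of Proposition 12.* Suppose that $\log(2d+2)<2^{-404}\sqrt n$. Since $10(K+1)<2^{404}$, Lemma 13 gives
$$\omega\log\operatorname{rank}V\le t.\tag{2}$$
For a matrix $A$, let $\mathsf C(A)$ be the diagonal operator $e_a\otimes e_x\mapsto A(a,x)\,e_a\otimes e_x$, placed on the rectangle $[0,\omega]\times[0,1]$.

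**Step 1: Each $\mathsf C(f_I\cdot V)$ is cheap.** The narrow central wire used here is the device of Cao et al. (2026) and Kominers and Thaler (2026). Assume $f_I\ne0$ and let $j=|I|$. Add the sites $o=(\omega/2,3/4)$ and $o'=(\omega/2,1/4)$, and take the following wires.

- Two vertical wires carry the blocks of $a$ and of $x$ outside $I$. They cost $2n(t-j)$ in total.
- Four wires carry $a_I$ and $x_I$ from the upper corners to $o$, and from $o'$ to the lower corners. They cost $nj\sqrt{1+4\omega^2}\le nj+200j$ in total.
- One wire from $o$ to $o'$ is labelled by the support of $f_I$ in $\mathcal A^I$. By Lemma 14 it costs at most $\frac12(2nj+m-400j)$.
- One wire along the top side carries the index of a rank factorization $V(a,x)=\sum_iu_i(a)v_i(x)$. By (2) it costs at most $t$.

At $o$ and $o'$, require the central label to equal $(a_I,x_I)$, and at $o$ multiply by $f_I$. The upper corners hold all of $a$ and all of $x$ respectively, so they can multiply by $u_i(a)$ and $v_i(x)$. These maps act at individual sites and produce $\mathsf C(f_I\cdot V)$. Adding the costs,
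$$\operatorname{cost}\big(\mathsf C(f_I\cdot V)\big)\le2\nu+m/2+t\le2\nu+2t.$$
A signed translate is obtained by permutations and signs at the corners, so it obeys the same bound.

**Step 2: Averaging gives an approximation of $H_\nu$.** By Lemma 13, the matrix $W=F\cdot V$ equals $F\cdot R^{\otimes t}$. It is rational, and $|W|\le1$. Take $r=2^{3t}$ independent uniform signed translates, and put
$$M=\frac1{r\mu_t}\sum_{i=1}^rT_iW.$$
By (1), Lemma 14 and Hoeffding's inequality, a given entry of $M$ differs from that of $H_\nu$ by more than $1/256$ with probability at most $2\exp(-2^{t-19})$. There are only $4^{nt}$ entries. For large $t$ we can therefore fix translates with $|M-H_\nu|\le1/256$.

The matrix $M$ is a linear combination of at most $2^{4t}$ matrices covered by Step 1. The rectangle has half-perimeter $1+\omega\le2$, so property 3 gives
$$\operatorname{cost}(\mathsf C(M))\le2\nu+10t.$$

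**Step 3: Three copies approximate the swap.** Let $O=2^{-\nu/2}H_\nu$, viewed as an orthogonal operator. Define the operators
$$S_1(A)=(\mathrm{Id}\otimes O)\,\mathsf C(A)\,(\mathrm{Id}\otimes O),\qquad S_2(A)=(O\otimes\mathrm{Id})\,\mathsf C(A)\,(O\otimes\mathrm{Id}).$$
By orthogonality of characters, $S_1(H_\nu)$ acts on basis labels as $(a,x)\mapsto(a,a+x)$, and $S_2(H_\nu)$ acts as $(a,x)\mapsto(a+x,x)$. Hence
$$S_1(H_\nu)\,S_2(H_\nu)\,S_1(H_\nu)=Y_\nu.$$

Put $X=S_1(M)S_2(M)S_1(M)$. It is rational, since the factors $2^{-\nu/2}$ come in pairs. Moreover,
$$\frac{\|X-Y_\nu\|_F}{\|Y_\nu\|_F}\le\|X-Y_\nu\|_{\mathrm{op}}\le\Big(1+\frac1{256}\Big)^3-1<\frac1{80}.$$

Stack three rectangles of height one. Each copy of $O$ acts at a single corner, and composing the operators contracts legs at shared corners. So $\operatorname{cost}(X)\le6\nu+30t$. On the other hand, Lemma 11 and $\nu\omega^2=100t$ give
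$$\operatorname{cost}(X)\ge6\nu+\frac{200t}{\sqrt{9+\omega^2}+3}-32\ge6\nu+32t-32.$$
The two bounds contradict each other for $t>16$. ∎

### A.3 Arbitrary Correlation

*Proof of Theorem 4.* We take $C=2^{206}$, for which the claim is trivial when $n<100$. Let $R=P/Q$. Negating $P$ if needed, assume $\gamma=\mathbb E[H_n\cdot R]>0$.

Take $r=\lceil40/\gamma^2\rceil$ independent uniform signed translates, and put
$$Z=\frac1{r\gamma}\sum_{i=1}^rT_iR,\qquad R'=\frac{2Z}{1+Z^2}.$$
By (1), each entry of $H_n\cdot Z$ has mean $1$ and variance at most $1/40$. By Chebyshev's inequality it lies in $[1/2,3/2]$ with probability at least $9/10$. In that case the corresponding entry of $H_n\cdot R'$ is at least $4/5$. Since $|R'|\le1$ always, some choice of translates gives
$$\mathbb E[H_n\cdot R']\ge\frac9{10}\cdot\frac45-\frac1{10}>\frac12.$$

Over a common denominator, $Z=\bar P/\bar Q$, where $\bar Q$ is nowhere zero and both ranks are at most $rd^r$. Then $R'=2\bar P\bar Q/(\bar P^2+\bar Q^2)$ is a ratio of matrices of rank at most $d'=2r^2d^{2r}$. Proposition 12 yields
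$$2^{-404}\sqrt n\le\log(2d'+2)\le5r\log(d+1)\le\frac{205}{\gamma^2}\log(d+1).\qquad∎$$

## Appendix B. Proofs of Lower Bounds on Dimension Complexity

### B.1 Decoupling: Proof of Lemma 5

By the Stone–Weierstrass theorem, replace each $\psi_s$ by a polynomial in the $2r$ coordinates that is uniformly within $\delta/4$ of it. This changes the quantity of interest by at most $\delta/2$. Let $D$ bound the degrees of these polynomials and $B$ their absolute values on $\mathbb S^r$. Neither depends on $n$.

Expand in $s$ as $\psi_s=\sum_{S\subseteq[k]}\hat\psi_S\prod_{i\in S}s_i$, so that $|\hat\psi_S|\le B$. With $a_S=\sum_{i\in S}a_i$, the difference to be bounded is
$$\sum_{S\ne\emptyset}\mathbb E\big[\chi_{a_S}(x)\,\hat\psi_S(p(\mathbf a,x))\big].$$

Fix $S\ne\emptyset$ and $i\in S$, and condition on all $a_j$ with $j\ne i$. Then $a_S$ is uniform and determines $\mathbf a$. We may thus regard $\hat\psi_S(p(\mathbf a,x))$ as a matrix indexed by $(a_S,x)$.

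Write this matrix over the denominator $\prod_j(1+\langle w_{\mathbf a,j},\varphi(x)\rangle^2)^D$. Each row of the numerator and of the denominator is a polynomial in $\varphi(x)$ of degree at most $2rD$. Both matrices therefore have rank at most $(d+1)^{2rD}$.

By Theorem 4, the whole sum has absolute value at most $2^kBC\sqrt{(2rD+1)c}$. This is at most $\delta/2$ for small enough $c$. ∎

### B.2 Case of the 0/1 Loss: Proof of Theorem 3

We first build test functions that do not depend on the predictor. Let $\tau:\mathbb R\to[0,1]$ be continuous, with $\tau=1$ on $[0,\infty)$ and $\tau=0$ on $(-\infty,-1/2]$. For a label $y\in[q]$, an interior label $j\in\{2,\dots,q-1\}$, and $(\xi,\zeta)\in\mathbb S$, put
$$\tau_{y,j}(\xi,\zeta)=\begin{cases}\tau(-\xi)\,\tau(-\zeta)&\text{if }y<j,\\ \tau(\xi)&\text{if }y=j,\\ \tau(-\xi)\,\tau(\zeta)&\text{if }y>j.\end{cases}$$
For $p=(p_2,\dots,p_{q-1})\in\mathbb S^{q-2}$, put $\Psi_y(p)=\prod_j\tau_{y,j}(p_j)\in[0,1]$.

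*At every $p$, at most two of the $\Psi_y$ are nonzero.* Suppose that labels $i<j<l$ all gave nonzero values. Then $j$ is interior, and $p_j=(\xi,\zeta)$ would satisfy $|\xi|<1/2$ and $|\zeta|<1/2$. This is impossible on the unit circle. It follows that
$$\mathbb E_s\,\Psi_{g(s)}(p)\le\beta(g)\qquad\text{for all }p.\tag{3}$$

Now fix $\varphi$, and for each $\mathbf a$ fix an optimal predictor, with score $u(x)=\langle w_{\mathbf a},\varphi(x)\rangle$. It takes finitely many values. So there are thresholds $\theta_1<\dots<\theta_{q-1}$, none equal to a score, such that the prediction is $y$ exactly when $\theta_{y-1}<u(x)<\theta_y$. Here $\theta_0=-\infty$ and $\theta_q=\infty$.

For each interior label $j$, rescale the score so that its interval becomes $(-1,1)$:
$$u_j(x)=\frac{2u(x)-\theta_{j-1}-\theta_j}{\theta_j-\theta_{j-1}}.$$
Each $u_j$ is linear in the $d+1$ features $(\varphi,1)$. Put $p(\mathbf a,x)=(\pi(u_j(x)))_j$.

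Suppose the prediction at $x$ is $y$. Then $u_j(x)<-1$ if $y<j$, $|u_j(x)|<1$ if $y=j$, and $u_j(x)>1$ if $y>j$. In each case $\tau_{y,j}(\pi(u_j(x)))=1$, so $\Psi_y(p(\mathbf a,x))=1$.

Apply Lemma 5 with $\psi_s=\Psi_{g(s)}$ and $r=q-2$. Together with (3), it gives
$$\Pr_{\mathbf a,x}[\text{the prediction is correct}]\le\mathbb E\,\Psi_{h_{\mathbf a}(x)}(p(\mathbf a,x))\le\mathbb E\,\Psi_{g(s)}(p(\mathbf a,x))+\delta\le\beta(g)+\delta.$$
This proves the first assertion.

For the lower bound in the second assertion, average Definition 1 over $\mathbf a$, fix an embedding whose average error is at most $\varepsilon$, and take $\delta<1-\beta(g)-\varepsilon$. The upper bound is Proposition 2. ∎

### B.3 Case of General Losses: Proof of Theorem 6

Choose $\varepsilon<\varepsilon'<L_*$. For $\lambda>0$, define the Lipschitz functions
$$\psi^\lambda_y(p)=\inf_{u\in\mathbb R}\big(\ell(u,y)+\lambda\|p-\pi(u)\|\big).$$
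They increase with $\lambda$ and satisfy $\psi^\lambda_y(\pi(u))\le\ell(u,y)$. Splitting the infimum according to whether $\|p-\pi(u)\|<\eta$ shows that $\lim_{\lambda\to\infty}\psi^\lambda_y(p)\ge\ell_*(p,y)$.

The open sets $\{p:\mathbb E_s\,\psi^\lambda_{g(s)}(p)>\varepsilon'\}$ therefore increase with $\lambda$ and cover $\mathbb S$. By compactness, one of them is all of $\mathbb S$. Fix that $\lambda$.

Apply Lemma 5 with $r=1$, $\psi_s=\psi^\lambda_{g(s)}$ and $\delta=(\varepsilon'-\varepsilon)/2$. Whenever $\log(d+1)\le c\sqrt n$, every embedding and every choice of weights satisfy
$$\mathbb E_{\mathbf a,x}\,\ell\big(\langle w_{\mathbf a},\varphi(x)\rangle,h_{\mathbf a}(x)\big)\ge\varepsilon'-\delta>\varepsilon.$$
Taking infima over the weights and averaging over $\varphi$ completes the proof. ∎

## Appendix C. The Upper Bound: Proof of Proposition 2

For $n\ge2$, split the coordinates into $r=\lceil n/b\rceil$ blocks of length at most $b=\lceil\log n\rceil$, and put $D=\lceil\sqrt{kr/\varepsilon}\,\rceil$. Let $\varphi$ list all products of at most $kD$ indicators of the form "block $i$ of $x$ equals $v$". Its dimension is at most $(1+r2^b)^{kD}=2^{O(\sqrt{n\log n})}$.

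Given $a$, draw a uniform $\sigma\in\{0,1\}^r$. Let $T(x)$ count the blocks $i$ on which the inner product of $a$ and $x$ modulo two differs from $\sigma_i$. Then $T$ is linear in the indicators, and $\chi_a(x)=(-1)^{T(x)+|\sigma|}$.

For each fixed $x$, the count $T(x)$ has distribution $\mathrm{Bin}(r,1/2)$. By Chebyshev's inequality, $|T(x)-r/2|\le D/2$ except with probability $r/D^2\le\varepsilon/k$. This range contains at most $D+1$ integers, so on it $(-1)^{T+|\sigma|}$ agrees with a polynomial in $T$ of degree at most $D$.

Do this for each of $a_1,\dots,a_k$, and substitute the results into the multilinear extension of $g$. We obtain a random linear function of $\varphi$ that equals $h_{\mathbf a}(x)$ with probability at least $1-\varepsilon$ at each $x$. For any $\mathcal D$, some outcome then has error at most $\varepsilon$ after rounding to the nearest label. ∎

## Appendix D. Two Labels: Proof of Theorem 9

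We use the rational approximation of the sign function due to Newman (1964) and Beigel, Reingold and Spielman (1995). We may assume $\delta\le1/2$. Put $J=\lceil\log\kappa\rceil$, and let $b$ be the least integer with $2\cdot9^{-b}\le\delta$. Define
$$\Phi(u)=\prod_{j=0}^J(u+2^j)^{2b},\qquad f(u)=\frac{\Phi(u)-\Phi(-u)}{\Phi(u)+\Phi(-u)}.$$
The denominator is positive on $\mathbb R$, the function $f$ is odd, and $|f|\le1$.

For $u\in[1,\kappa]$, every ratio $|u-2^j|/(u+2^j)$ is at most $1$, and at least one is at most $1/3$. Hence $\Phi(-u)/\Phi(u)\le9^{-b}$ and $f(u)\ge1-\delta$. It follows that
$$\mathbb E\big[H_n\cdot f(M/N)\big]\ge\big(\tfrac12+\delta\big)(1-\delta)-\big(\tfrac12-\delta\big)\ge\delta.$$

The degree of $\Phi$ is $D=2b(J+1)\le4b\log(2\kappa)$. Multiplying the numerator and denominator of $f(M/N)$ by $N^D$ expresses it as a ratio of matrices of rank at most $(2d)^D$. Theorem 4 now gives
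$$\delta^2\sqrt n\le C^2\log\big(1+(2d)^D\big),$$
which is the claimed bound. ∎
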